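# A Short Convergence Proof for Fused Constrained Policy Reuse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fused-CPRO, due to Liu, Zhou and Wang, is a constrained actor-critic method for wireless resource allocation that reuses old policies and offline data. Its main theorem asserts that every limiting point satisfying the Slater condition is an approximate Karush-Kuhn-Tucker (KKT) point, with a tolerance that vanishes as the critic widens. The original argument tracks the critic along an auxiliary trajectory and cites earlier work for the actor. We give a shorter proof that includes the actor. It needs no temporal-difference (TD) stability assumption, feasible initial point, or small initial step. The statement itself requires repair. As printed, its step-size hypotheses are contradictory, and once they are corrected its conclusion fails on one-state examples. We prove it with stationarity measured relative to the parameter set and under an added nondegeneracy condition. For smooth policies on the usual parameter sets, that condition holds for almost every choice of constraint thresholds.

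**Index Terms**—Constrained reinforcement learning, policy reuse, actor-critic, Dirichlet form, successive convex approximation.

## I. Introduction

A learning-based wireless controller must respect long-term budgets on delay, power or sensing error, and it pays for every online sample. Fused-CPRO [1] lowers this cost by mixing a trainable policy with fixed prior policies and by reusing their data. Its reliability guarantee is [1, Theorem 1], the subject of this paper.

The only earlier proof we know is the one in [1], which adapts the analysis of SLDAC [2]. It compares the critic with a linearized critic run under a frozen policy and derives a seven-term tracking bound. That bound is fed into a stochastic approximation lemma [3]. The passage from accurate estimates to KKT points is then cited from work on constrained stochastic successive convex approximation (CSSCA) [4], [5].

Our critic analysis starts from Ollivier's observation that the Dirichlet form of the value error controls the policy-gradient bias [6]. The same form describes the mean TD step [6]–[8]. Averaged TD bounds without eigenvalue conditions appear in [9], and telescoping arguments for nearly linear networks in [10]. For the sampling noise we use a frozen-policy coupling, as in [11], and McLeish's martingale decomposition [12].

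Our actor analysis uses level crossings under a Sard-type condition. This method is standard [13], [14], also for persistently biased gradients [15], [16]. The closest constrained result is that of Choudhary et al. [17], who treat a different subproblem with unbiased directions, a penalty function and a constraint qualification along the whole trajectory. Our gap functions are optimality functions in the sense of Polak [18].

The contributions are as follows.

- **A critic analysis without parameter tracking:** The actor sees only a moving average of critic outputs, so an averaged error bound suffices. One telescoping lemma supplies it for both the primary and the target critic.
- **A complete actor analysis:** Two one-step inequalities replace the cited CSSCA theorem. They use neither a penalty function nor continuity of the subproblem solution.
- **A corrected statement:** As printed, [1, Theorem 1] holds only vacuously (Proposition 1), and its intended reading is false (Examples 1 and 2). We therefore do not prove that reading unchanged. Theorem 1 drops several of its hypotheses, but adds a projection and a nondegeneracy condition. Corollary 1 shows that generically only the projection remains. We prove that the tolerance tends to zero and claim no rate for it.

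Sections II and III recall the problem and the algorithm. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The whole proof of Theorem 1 is in Appendices B–E.

## II. Constrained Policy Reuse Formulation

Write $x=(s,a)$ for a state-action pair. The mixed policy is $\pi_\theta=\sum_{n=0}^N\rho_n\pi_n$, where $\theta=[\rho;\psi_0]\in\Theta$ collects the reuse probabilities and the parameters of $\pi_0$. Let $P_\theta$ be the transition kernel of the state-action chain and $\sigma_\theta$ its stationary law. The symbol $\mathbb E_\theta$ denotes expectation over $x\sim\sigma_\theta$ and $x'\sim P_\theta(x,\cdot)$.

We absorb the threshold $c_i$ into the cost $C_i$ and put $J_i(\theta)=\mathbb E_\theta C_i(x)$. The problem is
$$\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad J_i(\theta)\le0,\quad i=1,\dots,I.\tag{1}$$

Gradients in $\theta$ are taken along the affine hull of $\Theta$. Discarding their normal components does not change the iterates below. Put $\phi_\theta=\nabla\log\pi_\theta$ and $Q_i^\theta=\sum_{l\ge0}(P_\theta^lC_i-J_i(\theta))$. The Bellman equation, the policy gradient theorem and the zero mean of the score read
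$$C_i=J_i(\theta)+Q_i^\theta-P_\theta Q_i^\theta,\qquad \nabla J_i(\theta)=\mathbb E_\theta[Q_i^\theta\phi_\theta],\qquad P_\theta\phi_\theta=0.\tag{2}$$

## III. Fused-CPRO Algorithm

### A. Mixed Offline-Online Data

At iteration $t$ the agent takes one action under $\pi_{\theta_t}$ and keeps its last $T_t\ge1$ transitions. Each stored transition $(s,a,s')$ is completed to a pair $(x,x')$ by a fresh draw $a'\sim\pi_{\theta_t}(\cdot\mid s')$. Let $\hat{\mathbb E}_t$ be $1-\xi_t$ times the mean over this buffer plus $\xi_t$ times the mean over an offline batch.

### B. Critic Module

Each cost has a critic $f(\omega;x)$ of width $m_Q$, whose parameter is confined to a closed ball $\Omega$ about its initialization $\omega_0=\bar\omega_0$. With the index $i$ suppressed, the updates are
$$\Delta_t=\hat{\mathbb E}_t\Big[\big(f(\omega_{t-1};x)-f(\omega_{t-1};x')-C(x)+\hat J^{t-1}\big)\nabla_\omega f(\omega_{t-1};x)\Big],$$
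$$\omega_t=\Pi_\Omega(\omega_{t-1}-\eta_t\Delta_t),\qquad \bar\omega_t=(1-\gamma_t)\bar\omega_{t-1}+\gamma_t\omega_t.$$

### C. Actor Module

The running estimates and the surrogates are
$$\hat J_i^t=(1-\alpha_t)\hat J_i^{t-1}+\alpha_t\hat{\mathbb E}_tC_i,\qquad \hat g_i^t=(1-\alpha_t)\hat g_i^{t-1}+\alpha_t\hat{\mathbb E}_t[f(\bar\omega_t^i;x)\phi_{\theta_t}(x)],$$
$$\bar J_i^t(z)=\hat J_i^t+\langle\hat g_i^t,z-\theta_t\rangle+\zeta_i\|z-\theta_t\|^2,\qquad\zeta_i>0.$$
The point $\bar\theta_t$ minimizes $\bar J_0^t$ over $\{z\in\Theta:\bar J_i^t(z)\le0\text{ for all }i\ge1\}$. If this set is empty, $\bar\theta_t$ minimizes $\max_{i\ge1}\bar J_i^t$ over $\Theta$. Finally,
$$\theta_{t+1}=(1-\beta_t)\theta_t+\beta_t\bar\theta_t.\tag{3}$$

## IV. Convergence Analysis

We condition on the critic initialization. The letter $K$ denotes constants independent of $t$ and $m_Q$. The symbols $O(\cdot)$ and $o(\cdot)$, when they refer to $t\to\infty$, may depend on $m_Q$.

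### A. Key Assumptions and Their Relation to the Original Ones

**Assumption 1 (Problem structure).** The set $\Theta$ is compact and convex, and the online and offline costs are bounded. There are $\Lambda>0$ and $\varrho\in(0,1)$ with $d_{\rm TV}(P_\theta^n(x,\cdot),\sigma_\theta)\le\Lambda\varrho^n$ for all $\theta,x,n$. The score $\phi_\theta(x)$ is bounded, and continuous in $\theta$ uniformly in $x$. Each $\nabla J_i$ is Lipschitz.

The score bound and the Lipschitz gradients are used in Appendices D and E of [1]. Continuity of the score is not stated there. We need it because $\phi_{\theta_t}$ is evaluated on buffered samples on which $\theta_t$ depends.

**Assumption 2 (Step sizes).** The sequences $\alpha_t,\beta_t,\gamma_t,\xi_t\in(0,1]$ and $\eta_t>0$ are deterministic, non-increasing, and tend to zero. Moreover:

1. $\sum_t\beta_t=\infty$, $\beta_t=o(\alpha_t)$, and $\alpha_t=O(t^{-\kappa})$ for some $\kappa>1/2$.
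2. The set $\mathcal E=\{t:\min(\eta_t,\gamma_t)<t^{-1/2}\}$ satisfies $\sum_{t\in\mathcal E}\alpha_t<\infty$.
3. The buffer lengths are deterministic, with $T_t=O(\log t)$.

Assumption 2.6 of [1] contains the factor $(1-\gamma_t)^{t^{0.215}}$. In Appendix C of [1] this factor arises as the square root of $(1-\gamma_t)^{t^{0.43}}$, so the intended exponent is evidently $t^{0.43}/2$.

**Proposition 1.** *No step sizes satisfy Assumption 2 of [1] as printed. With the exponent corrected, that assumption implies items 1 and 2 above.*

The proof is in Appendix F. Next, let $\hat f(\omega;x)=f(\omega_0;x)+\langle\nabla_\omega f(\omega_0;x),\omega-\omega_0\rangle$.

**Assumption 3 (Critic).** The following hold for each cost.

1. On $\Omega$, $|f|\le K$ and $\nabla_\omega f$ is bounded. There is $\delta=\delta_{m_Q}\in(0,1]$, tending to zero as $m_Q\to\infty$, such that for all $x$ and all $\omega,\omega'\in\Omega$,
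$$|f(\omega';x)-f(\omega;x)-\langle\nabla_\omega f(\omega;x),\omega'-\omega\rangle|\le\delta.\tag{4}$$
2. For each $t$ there is $\dot\omega_t\in\Omega$ such that $\hat f(\dot\omega_t;\cdot)-Q^{\theta_t}$ is constant.

Bound (4) is the published local-linearization estimate that [1] also imports; see Appendix A. In place of item 2, [1] assumes that $\hat f$ represents $\sum_l(P_{\theta_t}^lC-\hat J^t)$. That series converges only if $\hat J^t=J(\theta_t)$, and then equals $Q^{\theta_t}$, so item 2 is weaker. Uniform TD stability [1, Assumption 3.2] is not needed.

### B. Convergence of the Critic Module

For a sequence $y_t$, define its moving average and, if it is real, its upper limiting average by
$$\mathsf Ay_t=(1-\alpha_t)\mathsf Ay_{t-1}+\alpha_ty_t,\quad \mathsf Ay_0=y_0,\qquad \mathsf L(y_t)=\limsup_{t\to\infty}\mathsf Ay_t.$$
The functional $\mathsf L$ is monotone and subadditive. Call $y_t$ *negligible* if $\mathsf Ay_t\to0$. We measure the critic error by the Dirichlet form
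$$D_t(\omega)=\mathbb E_{\theta_t}\big(v(x)-v(x')\big)^2,\qquad v=\hat f(\omega;\cdot)-Q^{\theta_t}.$$

**Lemma 1 (Averaged critic error).** *Under Assumptions 1–3, almost surely $\hat J^t-J(\theta_t)\to0$ and $\mathsf L(D_t(\bar\omega_t))\le K\delta$.*

*Proof sketch.* On average, a TD step lowers the squared distance to $\mathsf A\dot\omega_t$ by at least about $\eta_t(D_t-K\delta)$. This distance is bounded, so $D_t-K\delta$ cannot have a positive average. Appendix C gives the proof.

### C. Asymptotic Consistency of the Surrogate Functions

**Lemma 2 (Gradient estimates).** *Under Assumptions 1–3, almost surely*
$$\limsup_{t\to\infty}\|\hat g_i^t-\nabla J_i(\theta_t)\|\le K\sqrt\delta,\qquad i=0,\dots,I.$$

*Proof sketch.* The critic error at the previous state-action pair serves as a baseline, so the gradient bias is at most $K\sqrt{D_t}$. Appendix D gives the proof.

### D. Convergence of the Actor Module

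Define the exact surrogates and the constraint violation by
$$S_i(z;\theta)=J_i(\theta)+\langle\nabla J_i(\theta),z-\theta\rangle+\zeta_i\|z-\theta\|^2,\qquad W=\max\{0,J_1,\dots,J_I\}.$$
Two Lipschitz gap functions measure the progress available in $W$ and in $J_0$:
$$G_W(\theta)=W(\theta)-\min_{z\in\Theta}\max\{0,S_1(z;\theta),\dots,S_I(z;\theta)\},$$
$$G_{J_0}(\theta)=-\min_{z\in\Theta}\max\{S_0(z;\theta)-J_0(\theta),S_1(z;\theta),\dots,S_I(z;\theta)\}.$$

A *run of accuracy $e>0$* is any sequence produced by the actor step (3), with $\beta_t\to0$ and $\sum\beta_t=\infty$, from estimates satisfying
$$|\bar J_i^t(z)-S_i(z;\theta_t)|\le e\quad\text{for all }i,\text{ all }z\in\Theta,\text{ and all large }t.$$
By Lemmas 1 and 2, Fused-CPRO almost surely produces a run of accuracy $K\sqrt\delta$. The rest of the argument is deterministic.

**Lemma 3 (Level crossings).** *Consider a run of accuracy $e$. Let $V\in\{W,J_0\}$ and $R_V=[\liminf V(\theta_t),\limsup V(\theta_t)]$.*

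*(a) Each interior point of $R_V$ is the value of $V$ at a limiting point where $G_V\le4e$.*

*(b) Each limiting point satisfies $G_V\le\max\{8e,K|R_V|^{1/2}\}$.*

Call a feasible $\theta$ *regular* if some $z\in\Theta$ has $S_i(z;\theta)<0$ for all $i\ge1$. A limiting point $\theta^\star$ has *margin $\nu$* if, along some subsequence with $\theta_t\to\theta^\star$, the surrogates converge to functions $\bar J_i^\infty$ with $\min_{z\in\Theta}\max_{i\ge1}\bar J_i^\infty(z)\le-\nu$. Under the Slater condition of the CSSCA literature [4], [5], $\theta^\star$ has some positive margin.

**Assumption 4 (Weak Sard condition).** Neither $W(\{G_W\le0\})$ nor $J_0(\{W=0,\ G_{J_0}\le0\})$ contains an open interval.

These are the stationary values of the violation and the objective values at Fritz John points. Assumption 4 is not made in [1].

**Theorem 1 (Global convergence).** *Let Assumptions 1–4 hold, with $\theta_0\in\Theta$ and $\beta_0\in(0,1]$ arbitrary. Fix $\nu>0$; if every feasible point is regular, $\nu=0$ is also allowed. There are deterministic $\epsilon_{m_Q}$, tending to zero as $m_Q\to\infty$, with the following property. Almost surely, every limiting point $\theta^\star$ with margin $\nu$ admits multipliers $\lambda\succeq0$ such that*
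$$\Big\|\theta^\star-\Pi_\Theta\Big(\theta^\star-\nabla J_0(\theta^\star)-\sum_{i=1}^I\lambda_i\nabla J_i(\theta^\star)\Big)\Big\|\le\epsilon_{m_Q},\tag{5}$$
$$J_i(\theta^\star)\le\epsilon_{m_Q},\qquad|\lambda_iJ_i(\theta^\star)|\le\epsilon_{m_Q},\qquad i=1,\dots,I.\tag{6}$$

*Proof sketch.* As $e\to0$, Lemma 3(a) and Assumption 4 force $R_W$, and then $R_{J_0}$, to shrink. By Lemma 3(b) both gaps vanish, which at a regular point is the KKT condition. Appendix E gives the proof.

**Corollary 1 (Generic thresholds).** *Let Assumptions 1–3 hold. Suppose the $J_i$ are $C^\infty$ and $\Theta$ is a finite union of $C^\infty$ submanifolds, such as a simplex times a box or a ball. Then, for Lebesgue-almost every $(c_1,\dots,c_I)$, (5) and (6) hold almost surely at every limiting point satisfying the Slater condition.*

The proof is in Appendix F.

**Remark 1.** If $\theta^\star$ is farther than $\epsilon_{m_Q}$ from the relative boundary of $\Theta$, the projection in (5) is inactive. Then (5) takes the form $\|\nabla J_0+\sum_i\lambda_i\nabla J_i\|\le\epsilon_{m_Q}$ printed in [1].

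**Remark 2.** Assumption 4 serves only to shrink $R_W$ and $R_{J_0}$. It can be omitted for runs along which $\theta_t$ converges.

## V. Counterexamples

The first two examples share one model. There is a single state, $a\in[-1,1]$, and $C_0(a)=a$. Let $\pi_\pm$ be the laws $\mathcal N(\pm1,1)$ conditioned on $[-1,1]$, and put
$$\pi_\theta=\tfrac{1+\theta}2\pi_++\tfrac{1-\theta}2\pi_-,\qquad\theta\in[-1,1].$$
Then $J_0(\theta)=\mu\theta$ for some $\mu\in(0,1)$, and $\phi_\theta(a)$ has the sign of $a$.

**Example 1 (The projection is necessary).** Take $C_1\equiv-1$. Every limiting point has margin 1. But $\nabla J_0+\lambda\nabla J_1=\mu$ everywhere, so the unprojected inequality fails for every tolerance below $\mu$.

**Example 2 (Some nondegeneracy is necessary).** Take $C_1\equiv0$, $\theta_0=0$, and zero initial estimates. On $\Omega=[0,2]$, with $\omega_0=1$, use the critics
$$f_0(\omega;a)=\omega a,\qquad f_1(\omega;a)=-\big(\omega+\tfrac\delta4(1-\omega)^2\big)a.$$
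These one-parameter critics satisfy Assumption 3. They also satisfy the TD stability assumption of [1], since their TD matrix is the variance of $a$.

For all $t$ we have $\hat J_1^t=0$ and $\hat g_1^t\le0\le\hat g_0^t$. The surrogate constraint admits $z=\theta_t$ and excludes $z<\theta_t$, so $\bar\theta_t=\theta_t$. Hence $\theta_t\equiv0$, whatever $\beta_0$ is.

Lemma 5 below gives $\limsup\hat g_1^t\le-\delta\mu/4$, so the Slater condition holds. Yet the left side of (5) equals $\mu$ for every $\lambda$ and every $\delta$.

**Example 3 (Consistency and a margin do not suffice).** Let $\Theta=[-3,3]^2$, $\theta=(p,q)$, $J_0=q$, $J_1=-(1-\|\theta\|^2)_+^3$ and $\zeta_0=\zeta_1=1$. Every point is feasible. Choose $h_t\in(0,1/2]$ with $h_t\to0$ and $\sum\beta_th_t=\infty$. Start at $(0,2)$, use exact estimates for $J_0$, and alternate two phases.

- *Descent.* Report $\hat J_1^t=J_1(\theta_t)-h_t$ and the exact gradient. By symmetry $\bar\theta_t$ lies on the axis $p=0$. Since $\|\nabla J_1\|\le6$, it lies between $h_t/7$ and $1/2$ below $\theta_t$. Continue until $q\le-2$.
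- *Return.* Outside the unit disk, report $\hat J_1^t=h_t$ and $\hat g_1^t=-2d_t$ with $\|d_t\|\le h_t$. The surrogate constraint is infeasible, and $\bar\theta_t=\theta_t+d_t$. Choose the $d_t$ to travel through $(2,-2)$ and $(2,2)$ back to $(0,2)$.

All estimation errors tend to zero. The origin is a limiting point with margin 1, and its residual in (5) is 1.

So no argument that uses only consistency of the estimates can simply omit Assumption 4. In particular, [4, Theorem 1] cannot be invoked in the generality in which it is stated. The errors here are chosen adversarially, and we do not know whether Fused-CPRO itself can produce such a cycle.

## VI. Conclusion

The convergence of Fused-CPRO follows from an averaged Dirichlet bound for the critic and a level-crossing argument for the actor. Parameter tracking, TD stability and feasible initialization can all be dropped. The projection and some nondegeneracy condition cannot.

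## Appendix A: Technical Bounds about DNN

This appendix only verifies (4) for the standard architecture. Consider a ReLU network of fixed depth and width $m$, with unit-norm inputs in $\mathbb R^d$ and the Gaussian initialization of [10]. Let $R$ be a constant multiple of $m^{-1/2}$.

For large $m$ and any $n$ fixed inputs, [10, Lemma 4.1] gives the following with probability $1-O(n)e^{-\Omega(mR^{2/3})}$. Whenever each layer of $\omega$ and $\omega'$ is within Frobenius distance $R$ of its initial value, the left side of (4) is $O(R^{4/3}\sqrt{m\log m})$ at those inputs.

To cover all inputs, apply this with radius $4R$ to an $R$-net of the sphere, of size at most $(3/R)^d$. Any input is $Uy$ for a net point $y$ and a rotation with $\|U-\mathrm{Id}\|_F\le\sqrt2R$. Absorbing $U$ into the first layer is a linear change of parameters and preserves the left side of (4). The initial first layer has operator norm at most 2 with high probability, so the new parameters lie within radius $4R$. Thus (4) holds with $\delta=O(m^{-1/6}\sqrt{\log m})$, with probability tending to one.

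## Appendix B: Two Averaging Lemmas

The bounded score makes $\pi_\theta$ and $P_\theta$ Lipschitz in total variation. By mixing, the operators $Z_\theta h=\sum_l(P_\theta^lh-\sigma_\theta h)$ are uniformly bounded in the supremum norm. They invert $\mathrm{Id}-P_\theta$ up to constants, which gives
$$\sigma_{\theta'}-\sigma_\theta=\sigma_{\theta'}(P_{\theta'}-P_\theta)Z_\theta,\qquad Q^{\theta'}-Q^\theta=Z_\theta(P_{\theta'}-P_\theta)Q^{\theta'}+(\sigma_\theta-\sigma_{\theta'})Q^{\theta'}.\tag{7}$$
Hence $\sigma_\theta$ is Lipschitz in total variation and $Q^\theta$ is Lipschitz in the supremum norm. Also, $\|\theta_{t+1}-\theta_t\|\le K\beta_t$.

**Lemma 4 (Moving averages).**

*(a) If $y_t\to0$, or if $\sum\alpha_ty_t$ converges, then $y_t$ is negligible.*

*(b) If $F$ is a Lipschitz map from $\Theta$ to a normed space, then $\mathsf AF(\theta_t)-F(\theta_t)\to0$.*

*(c) Let $\tau$ be either $\eta$ or $\gamma$. If bounded real sequences satisfy $U_t\le U_{t-1}-\tau_ty_t+o(t^{-1/2})$, then $\mathsf L(y_t)\le0$.*

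*Proof.* Since $\sum\alpha_t=\infty$, any recursion $r_t=(1-\alpha_t)r_{t-1}+o(\alpha_t)$ forces $r_t\to0$. For (a), apply this to $r_t=\mathsf Ay_t$ or to $r_t=\mathsf Ay_t+\sum_{k>t}\alpha_ky_k$. For (b), apply it to $r_t=\mathsf AF(\theta_t)-F(\theta_{t+1})$.

For (c), multiply by the non-decreasing sequence $b_t=\min\{1/\tau_t,\sqrt t\}$. Since $b_t\tau_t\le1$, with equality off $\mathcal E$,
$$y_t\le b_t(U_{t-1}-U_t)+O(\mathbf 1_{\mathcal E}(t))+o(1).$$
The last two terms are negligible by (a). The sequence $\alpha_tb_t$ tends to zero. Its upward variation is at most $\sum\alpha_t(b_t-b_{t-1})$, which is finite by summation by parts, because $\alpha_t=O(t^{-\kappa})$ and $b_t\le\sqrt t$. So it has bounded variation, and $\sum\alpha_tb_t(U_{t-1}-U_t)$ converges by Dirichlet's test. By (a), the first term is negligible too. ∎

**Lemma 5 (Sampling).** *Let $H(p;x,x')$ be bounded, measurable, and continuous in $p$ uniformly in $(x,x')$, where $p$ ranges over a compact set. Let $p_t$ be determined by the first $t$ iterations, with $\|p_t-p_{t-1}\|$ bounded by a deterministic null sequence. Then*
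$$y_t=\hat{\mathbb E}_tH(p_t;\cdot)-\mathbb E_{\theta_t}H(p_t;\cdot)$$
*is almost surely negligible.*

*Proof.* Offline data contribute $O(\xi_t)$ and may be ignored. Let $\mathcal F_t$ be the history through iteration $t$, and put $\ell_t=\lceil\log^2t\rceil$.

*Step 1: $\mathbb E[y_t\mid\mathcal F_{t-\ell_t}]\to0$.* Fix an integer $M$ and let $k=t-T_t-M$, so that $k\ge t-\ell_t$ for large $t$. Given $\mathcal F_k$, the buffered pairs are generated using at most $2\ell_t$ action draws. Each comes from a policy within $K\ell_t\beta_k$ of $\pi_{\theta_k}$ in total variation.

Couple these draws one at a time with draws from $\pi_{\theta_k}$, and use mixing over the $M$ steps preceding the buffer. The conditional law of the buffer is then within $\Lambda\varrho^M+o(1)$ of its stationary law under $\theta_k$. We may also replace $\mathbb E_{\theta_t}$ by $\mathbb E_{\theta_k}$ at cost $o(1)$. There are two cases.

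- If $T_t\le M$, replace $p_t$ by the $\mathcal F_k$-measurable $p_k$ at cost $o(1)$. The stationary expectation is then zero.
- If $T_t>M$, bound the deviation of the buffer mean by its supremum over $p$. For fixed $p$, mixing bounds the stationary variance by $O(1/M)$. A finite net in $p$ shows that the expected supremum tends to zero as $M\to\infty$, uniformly in $\theta_k$ and $T_t$.

Condition on $\mathcal F_{t-\ell_t}$, let $t\to\infty$, and then let $M\to\infty$.

*Step 2: the remainder is negligible.* Write
$$y_t-\mathbb E[y_t\mid\mathcal F_{t-\ell_t}]=\sum_{0\le j<\ell_t}d_{t,j},\qquad d_{t,j}=\mathbb E[y_t\mid\mathcal F_{t-j}]-\mathbb E[y_t\mid\mathcal F_{t-j-1}].$$
For fixed $j$, the series $\sum_{t:\ell_t>j}\alpha_td_{t,j}$ is an $L^2$-bounded martingale and converges almost surely. By Doob's inequality, the supremum of its partial sums has $L^2$ norm
$$O\Big(\big(\textstyle\sum_{t>\exp\sqrt j}\alpha_t^2\big)^{1/2}\Big)=O\big(\exp(-(\kappa-\tfrac12)\sqrt j)\big).$$
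This is summable in $j$. By dominated convergence, $\sum_t\alpha_t\sum_{j<\ell_t}d_{t,j}$ converges almost surely. Lemma 4(a) completes the proof. ∎

## Appendix C: Proof of Lemma 1

Lemma 5 with $H=C$ and Lemma 4(b) with $F=J$ give $\hat J^t-J(\theta_t)\to0$.

*Primary critic.* Take $\dot\omega_t$ of least norm, so that it is a measurable function of $\theta_t$. Set $w_t=\mathsf A\dot\omega_t\in\Omega$. Then $\|w_{t+1}-w_t\|=O(\alpha_t)$. Since $\hat f$ is affine in $\omega$, Lemma 4(b) with $F(\theta)=Q^\theta$ gives, uniformly in $x$,
$$\hat f(w_t;x)=Q^{\theta_t}(x)+\text{const}_t+o(1).\tag{8}$$

Let $U_t=\|\omega_t-w_{t+1}\|^2$. The projection is nonexpansive, so
$$U_t\le U_{t-1}-\eta_t\big(2\langle\Delta_t,\omega_{t-1}-w_t\rangle-\eta_t\|\Delta_t\|^2\big)+O(\alpha_t).$$
As $\eta_t\|\Delta_t\|^2\to0$, Lemma 4(c) yields
$$\mathsf L\big(\langle\Delta_t,\omega_{t-1}-w_t\rangle\big)\le0.\tag{9}$$

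By (4), $|f-\hat f|\le\delta$, and $\langle\nabla_\omega f(\omega;x),\omega-w\rangle$ is within $3\delta$ of $\hat f(\omega;x)-\hat f(w;x)$. Hence the inner product in (9) is within $K\delta$ of $\hat{\mathbb E}_tH(p_t;\cdot)$, where $p_t=(\omega_{t-1},w_t,\hat J^{t-1})$ and
$$H(\omega,w,j;x,x')=\big(\hat f(\omega;x)-\hat f(\omega;x')-C(x)+j\big)\big(\hat f(\omega;x)-\hat f(w;x)\big).$$
By Lemma 5, replacing $\hat{\mathbb E}_t$ with $\mathbb E_{\theta_t}$ changes this by a negligible sequence.

Put $v=\hat f(\omega_{t-1};\cdot)-Q^{\theta_t}$. The Bellman equation, (8), and $\hat J^{t-1}-J(\theta_t)\to0$ give
$$\mathbb E_{\theta_t}H(p_t;\cdot)=\mathbb E_{\theta_t}\big[(v(x)-v(x'))(v(x)-\text{const}_t)\big]+o(1)=\tfrac12D_t(\omega_{t-1})+o(1).$$
The last equality holds because $x$ and $x'$ have the same law. Since $\omega_t-\omega_{t-1}\to0$, (9) now gives $\mathsf L(D_t(\omega_t))\le K\delta$.

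*Target critic.* The function $D_t$ is convex, and $D_t-D_{t-1}=O(\beta_{t-1})$ uniformly on $\Omega$. So $\bar U_t=D_t(\bar\omega_t)$ satisfies
$$\bar U_t\le\bar U_{t-1}-\gamma_t\big(\bar U_{t-1}-D_t(\omega_t)\big)+O(\beta_{t-1}).$$
Lemma 4(c) gives $\mathsf L(\bar U_{t-1})\le\mathsf L(D_t(\omega_t))\le K\delta$. The same display gives $\bar U_t\le\bar U_{t-1}+o(1)$, so $\mathsf L(\bar U_t)\le K\delta$. ∎

## Appendix D: Proof of Lemma 2

Replacing $f$ by $\hat f$ in the recursion for $\hat g^t$ changes it by at most $K\delta$. Put $v=\hat f(\bar\omega_t;\cdot)-Q^{\theta_t}$. By (2) and Lemma 5 with $p_t=(\bar\omega_t,\theta_t)$,
$$\hat{\mathbb E}_t[\hat f(\bar\omega_t;x)\phi_{\theta_t}(x)]=\nabla J(\theta_t)+\mathbb E_{\theta_t}[v\phi_{\theta_t}]+\text{a negligible sequence}.$$
Since $P_\theta\phi_\theta=0$, we have $\mathbb E_{\theta_t}[v(x)\phi_{\theta_t}(x')]=0$. As in [6, Proposition 4], the Cauchy–Schwarz inequality then gives
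$$\|\mathbb E_{\theta_t}[v\phi_{\theta_t}]\|=\big\|\mathbb E_{\theta_t}[(v(x')-v(x))\phi_{\theta_t}(x')]\big\|\le K\sqrt{D_t(\bar\omega_t)}.$$
Take moving averages. Lemma 4(b) with $F=\nabla J$, Jensen's inequality and Lemma 1 yield
$$\limsup_t\|\hat g^t-\nabla J(\theta_t)\|\le K\delta+K\sqrt{\mathsf L(D_t(\bar\omega_t))}\le K\sqrt\delta.\qquad∎$$

## Appendix E: Proofs of Lemma 3 and Theorem 1

### A. Proof of Lemma 3

Take $t$ large. Because $\nabla J_i$ is Lipschitz and $\beta_t\to0$, the quadratic term of $S_i$ absorbs the Taylor remainder:
$$J_i(\theta_{t+1})\le(1-\beta_t)J_i(\theta_t)+\beta_tS_i(\bar\theta_t;\theta_t).$$
In both branches of the actor step, $\bar\theta_t$ minimizes $\max\{0,\bar J_1^t,\dots,\bar J_I^t\}$. Therefore
$$W(\theta_{t+1})\le W(\theta_t)-\beta_t\big(G_W(\theta_t)-2e\big).$$
If $G_{J_0}(\theta_t)\ge e$, the minimizer $z$ in its definition satisfies every surrogate constraint. Then $\bar J_0^t(\bar\theta_t)\le\bar J_0^t(z)$, and so
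$$J_0(\theta_{t+1})\le J_0(\theta_t)-\beta_t\big(G_{J_0}(\theta_t)-2e\big).$$
Thus, for both choices of $V$,
$$G_V(\theta_t)\ge4e\quad\Longrightarrow\quad V(\theta_{t+1})\le V(\theta_t)-\tfrac12\beta_tG_V(\theta_t).\tag{10}$$

(a) If $u$ is interior to $R_V$, then $V(\theta_t)\le u<V(\theta_{t+1})$ infinitely often. At all late such times, (10) forces $G_V(\theta_t)<4e$. Any limiting point along these times has $V=u$ and $G_V\le4e$.

(b) Let $g=G_V(\theta^\star)>8e$ at a limiting point $\theta^\star$. On a ball of radius $g/K$ about $\theta^\star$ we have $G_V\ge g/2$. By (10), each late step from this ball lowers $V$ by at least $\beta_tg/4$. As $V$ is bounded and $\sum\beta_t=\infty$, every late visit to the ball ends.

Infinitely many visits pass within half the radius of $\theta^\star$. Leaving from there takes steps whose $\beta_t$ sum to at least $g/K$, after enlarging $K$. So $V$ drops by at least $g^2/K$ at arbitrarily late times, and $|R_V|\ge g^2/K$. ∎

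### B. Proof of Theorem 1

We use the convex theorem of the alternative [19, Theorem 21.1]: if finitely many real-valued convex functions are nowhere all negative on a nonempty convex set, then some convex combination of them is nonnegative on that set.

Let $r(\theta)$ be the infimum over $\lambda\succeq0$ of the largest left side in (5) and (6). Let $\bar r(e)$ be the supremum of $r$ over all limiting points with margin $\nu$ of all runs of accuracy $e$, or zero if there are none. It suffices to prove that $\bar r(e)\to0$ as $e\to0$. By Lemmas 1 and 2 we may then take $\epsilon_{m_Q}=\bar r(K\sqrt\delta)+\delta$.

Consider runs of accuracies $e_n\to0$, with ranges $R_V^n$ and limiting points $\theta_n^\star$ of margin $\nu$. By compactness we may assume $\theta_n^\star\to\theta^\circ$, and we must show $r(\theta_n^\star)\to0$. The margin passes to the limit, so some $z^\circ\in\Theta$ satisfies
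$$S_i(z^\circ;\theta^\circ)\le-\nu,\qquad i=1,\dots,I.\tag{11}$$

*Feasibility.* If $|R_W^n|\not\to0$, infinitely many of these ranges contain a common open interval. By Lemma 3(a) and compactness, that interval lies in $W(\{G_W\le0\})$, contrary to Assumption 4. So $|R_W^n|\to0$, and Lemma 3(b) gives $G_W(\theta^\circ)\le0$.

By (11), $G_W(\theta^\circ)=W(\theta^\circ)$, so $\theta^\circ$ is feasible. Since $W(\theta_n^\star)\in R_W^n$, we also get $\max R_W^n\to0$.

*Optimality.* Repeat the argument with $V=J_0$. The points supplied by Lemma 3(a) accumulate only at feasible points, because $\max R_W^n\to0$. Assumption 4 therefore gives $|R_{J_0}^n|\to0$, and Lemma 3(b) gives $G_{J_0}(\theta^\circ)\le0$.

*Multipliers.* By the theorem of the alternative, there are $\lambda_0,\dots,\lambda_I\ge0$, not all zero, with
$$\lambda_0\big(S_0(z;\theta^\circ)-J_0(\theta^\circ)\big)+\sum_{i\ge1}\lambda_iS_i(z;\theta^\circ)\ge0\qquad\text{for all }z\in\Theta.\tag{12}$$
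The point $\theta^\circ$ is regular, by (11) if $\nu>0$ and by hypothesis otherwise. So $\lambda_0>0$, and we normalize $\lambda_0=1$.

Setting $z=\theta^\circ$ and using feasibility gives $\lambda_iJ_i(\theta^\circ)=0$ for all $i\ge1$. Hence $\theta^\circ$ minimizes the left side of (12) over $\Theta$. The first-order condition says that the residual in (5) vanishes at $\theta^\circ$. Using this same $\lambda$ at $\theta_n^\star$ gives $r(\theta_n^\star)\to0$. ∎

## Appendix F: Proofs of Proposition 1 and Corollary 1

### A. Proof of Proposition 1

Put $n_t=t-\lceil t^{0.43}\rceil$. Assumption 2 of [1] requires $\sum\alpha_t=\infty$ and $\sum\alpha_t(X_t+Y_t+Y_t')<\infty$, where
$$X_t=(1-\gamma_t)^{t^{0.215}}\gamma_{n_t}^{-1/2},\qquad Y_t=(\gamma_{n_t}/\eta_{n_t})^{1/2},\qquad Y_t'=(\gamma_{n_t}\eta_{n_t})^{1/2}t^{0.215}.$$
If $\gamma_tt^{0.215}\le1/2$, Bernoulli's inequality gives $X_t\ge1/2$. Otherwise $Y_t+Y_t'\ge2(\gamma_{n_t}t^{0.215})^{1/2}>1$. The two requirements are therefore incompatible.

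Now use the exponent $t^{0.43}/2$ in $X_t$. Let $B$ be the set of $t$ with $\gamma_t<t^{-0.43}$ or $\eta_{n_t}<\gamma_{n_t}$. For large $t\in B$ we have $X_t+Y_t\ge1/2$, so $\sum_{t\in B}\alpha_t<\infty$.

Off $B$ we have $Y_t\ge\eta_0^{-1/2}t^{-0.215}$. Thus $\sum\alpha_tt^{-0.215}<\infty$, and monotonicity gives $\alpha_t=O(t^{-0.785})$. The other parts of item 1 are assumed in [1].

For item 2, the times with $\gamma_t<t^{-1/2}$ lie in $B$. Every large integer has the form $n_t$, and $\eta_{n_t}\ge t^{-0.43}\ge n_t^{-1/2}$ for large $t\notin B$. It remains to show $\sum_{t\in B}\alpha_{n_t}<\infty$. This follows from $\sum_{t\in B}\alpha_t<\infty$ and
$$\sum_t(\alpha_{n_t}-\alpha_t)=\sum_k(\alpha_k-\alpha_{k+1})\,\#\{t:n_t\le k<t\}<\infty,$$
where the count is $O(k^{0.43})$ and $\alpha_k=O(k^{-0.785})$. ∎

### B. Proof of Corollary 1

Sard's theorem [20] states that the critical values of a real $C^\infty$ function on a manifold form a null set. Let $\Phi=\max_{i\ge1}J_i$. Let $\mathcal Z$ be the set of values $\Phi(\theta)$ at points where $\min_z\max_{i\ge1}S_i(z;\theta)=\Phi(\theta)$.

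At such a point, the theorem of the alternative gives convex weights with $\sum_i\mu_iS_i(\cdot;\theta)\ge\Phi(\theta)$ on $\Theta$. Evaluating at $z=\theta$ shows that $J_i(\theta)=\Phi(\theta)$ on the support $A$ of $\mu$, and that $\theta$ minimizes this combination.

Let $\mathcal M$ be one of the given submanifolds containing $\theta$. Then $(\theta,\mu)$ is a critical point of $\sum_{i\in A}\mu_iJ_i(\theta)$ on $\mathcal M\times\{\mu\in\mathbb R^A:\sum\mu_i=1\}$, with value $\Phi(\theta)$. There are finitely many pairs $(\mathcal M,A)$, so $\mathcal Z$ is null. Hence $W(\{G_W\le0\})\subseteq\mathcal Z\cup\{0\}$ is null.

Adding $u$ to every threshold shifts $\mathcal Z$ by $-u$. The threshold vectors with $0\in\mathcal Z$ form a closed set, which is therefore null by Fubini's theorem. For all other thresholds, every feasible point is regular.

For those thresholds, the argument at (12) shows that each feasible $\theta$ with $G_{J_0}(\theta)\le0$ is a KKT point. With $A$ the support of its multiplier, $(\theta,\lambda)$ is a critical point of $J_0+\sum_{i\in A}\lambda_iJ_i$ on $\mathcal M\times\mathbb R^A$, with value $J_0(\theta)$. Sard's theorem gives the rest of Assumption 4, and Theorem 1 applies with $\nu=0$. ∎

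The $J_i$ are $C^\infty$ whenever $\theta\mapsto P_\theta$ is $C^\infty$ in operator norm, since (7) gives $\sigma_{\theta'}=\sigma_\theta(\mathrm{Id}-(P_{\theta'}-P_\theta)Z_\theta)^{-1}$ near $\theta$. This covers nondegenerate Gaussian policies with smooth activations on compact state and action spaces.
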